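# Truncation as conditioning: A short proof of convergence for Lévy adaptive regression kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the convergence theorem behind the Lévy Adaptive Regression Kernel (LARK) models of Wolpert, Clyde and Tu. Truncating a compensated Poisson integral is the same as conditioning it on the points that are kept, so the truncation error never has to be estimated. The proof uses the original hypotheses and strengthens convergence in probability to almost sure convergence along sequences. It applies unchanged to function-valued integrands, and the Besov and Sobolev theorems then reduce to one dilation bound. Examples show that the printed statements of those two theorems require corrections, which we supply.

## 1. Introduction

Kernel expansions with Poisson-distributed parameters are a flexible source of prior distributions for an unknown function. Abramovich, Sapatinas and Silverman (2000) studied such expansions in wavelets. Wolpert, Clyde and Tu (2011), henceforth WCT, extended them to general kernels and Lévy random fields, and their construction has since been used for spectral densities, mixtures and splines [Jang et al. (2017), Naulet and Barat (2018), Park, Oh and Lee (2021)].

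Formally, a LARK function is a sum

$$f(x)=\sum_j\beta_j\,\phi(x,\omega_j)\tag{1}$$

over the points $(\beta_j,\omega_j)$ of a Poisson random measure. There may be infinitely many terms, and they may need to be centered, or *compensated*, before they can be added. Inference is carried out with a finite truncation of (1). The central result is therefore Theorem 2 of WCT, which states that the truncations converge to the Lévy random field. Their Theorems 3 and 6 are its counterparts in Besov and Sobolev norms.

WCT prove Theorem 2 by dividing the error into six integrals and bounding each one. In this article, we replace those bounds by one identity,

$$\tilde{\mathcal N}[b\mathbf 1_D]=\mathsf E\bigl[\tilde{\mathcal N}[b]\bigm|\text{the points in }D\bigr],$$

where $\tilde{\mathcal N}$ is the compensated Poisson integral. The hypotheses are then needed only to check that the field is defined. The ingredients are classical; our contribution is to show that they suffice. No result of WCT is used.

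Section 2 constructs the field from the mean and variance of a Poisson sum. In Section 3, we prove Theorem 2 of WCT at full strength and recover their Theorem 1 as a by-product. Section 4 treats function spaces. Theorems 3 and 6 of WCT are false in the generality in which they are printed, so there we prove corrected statements; counterexamples are given in the Appendix. Section 5 compares the argument with earlier ones, and Section 6 notes an extension.

## 2. Poisson integrals and Lévy random fields

Let $\Omega$ be a Polish space and $S=\mathbb R\times\Omega$. A *Lévy measure* is a $\sigma$-finite Borel measure $\nu$ on $S$ with $\nu(\{0\}\times\Omega)=0$ and

$$\int_{\mathbb R\times K}(1\wedge\beta^2)\,d\nu<\infty\qquad\text{for all compact }K\subset\Omega.\tag{2}$$

A *compensator* is a bounded measurable function with $h(\beta)=\beta+O(\beta^2)$ near zero. For some $c<\infty$, it satisfies

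$$|h(\beta)|\le c\,(1\wedge|\beta|),\qquad|\beta-h(\beta)|\le c\,(|\beta|\wedge\beta^2).\tag{3}$$

Let $\mathcal N$ be a Poisson random measure with mean $\nu$ and points $(\beta_j,\omega_j)$. Write $\mathcal F(D)$ for the completed $\sigma$-field generated by its restriction to $D$, so that $\mathcal F(D)$ and $\mathcal F(D^c)$ are independent. Integrands take values in a separable Hilbert space $\mathcal H$. Only $\mathcal H=\mathbb R$ is needed for the main theorem.

### 2.1. Uncompensated integrals

Put $\mathcal N[a]=\sum_ja(\beta_j,\omega_j)$. Campbell's formulas [Kingman (1993), Section 3.2, applied to each coordinate] are

$$\mathsf E\,\mathcal N[a]=\int a\,d\nu,\qquad\mathsf E\Bigl\|\mathcal N[a]-\int a\,d\nu\Bigr\|^2=\int\|a\|^2\,d\nu,\tag{4}$$

for $a\in L_1(\nu)$ and $a\in L_1(\nu)\cap L_2(\nu)$, respectively. For measurable $u:S\to[0,\infty)$, the first gives

$$\int(1\wedge u)\,d\nu<\infty\quad\Longrightarrow\quad\mathcal N[u]<\infty\ \text{ a.s.}\tag{5}$$

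Indeed, $\mathcal N[1\wedge u]$ has finite mean, so it converges, and it therefore differs from $\mathcal N[u]$ in only finitely many terms.

### 2.2. Compensated integrals

For $b\in L_1(\nu)$, put $\tilde{\mathcal N}[b]=\mathcal N[b]-\int b\,d\nu$. By (4), this map extends isometrically from $L_1\cap L_2$ to $L_2$, and hence linearly to $L_1+L_2$. That space contains every $b$ with $\int(\|b\|\wedge\|b\|^2)\,d\nu<\infty$, as one sees by cutting $b$ at $\|b\|=1$.

Two properties are evident on $L_1$ and survive mean-square limits:

- $\tilde{\mathcal N}[b]$ is integrable with mean zero;
- $\tilde{\mathcal N}[b\mathbf 1_D]$ is $\mathcal F(D)$-measurable.

### 2.3. Lévy random fields

For measurable $\phi:\Omega\to\mathcal H$, set

$$a=[\beta-h(\beta)]\,\phi(\omega),\qquad b=h(\beta)\,\phi(\omega).$$

Call $\phi$ *admissible* if

$$\int(1\wedge\|a\|)\,d\nu<\infty\quad\text{and}\quad\int(\|b\|\wedge\|b\|^2)\,d\nu<\infty.\tag{6}$$

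For admissible $\phi$ and Borel $D\subset S$, we may define

$$\mathcal L_D[\phi]=\mathcal N[a\mathbf 1_D]+\tilde{\mathcal N}[b\mathbf 1_D].\tag{7}$$

The Lévy random field, as defined in equation (14) of WCT, is $\mathcal L=\mathcal L_S$. If $\nu(D)<\infty$, then $b\mathbf 1_D\in L_1$, and (7) is a finite sum with a drift:

$$\mathcal L_D[\phi]=\sum_{(\beta_j,\omega_j)\in D}\beta_j\phi(\omega_j)-\int_Dh(\beta)\phi(\omega)\,d\nu.\tag{8}$$

## 3. Convergence of finite approximations

**Lemma 1.** *Let $\phi$ be admissible, and let Borel sets $D_\varepsilon$ increase as $\varepsilon\downarrow0$ to a set with $\nu$-null complement. Then $\mathcal L_{D_\varepsilon}[\phi]\to\mathcal L[\phi]$ almost surely as $\varepsilon\to0$ through any fixed countable set.*

*Proof.* The series $\mathcal N[a]$ converges absolutely by (5), so $\mathcal N[a\mathbf 1_{D_\varepsilon}]\to\mathcal N[a]$ almost surely. Next, write

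$$Y:=\tilde{\mathcal N}[b]=\tilde{\mathcal N}[b\mathbf 1_{D_\varepsilon}]+\tilde{\mathcal N}[b\mathbf 1_{D_\varepsilon^c}].$$

The first term is measurable with respect to $\mathcal F_\varepsilon:=\mathcal F(D_\varepsilon)$. The second is independent of $\mathcal F_\varepsilon$ and has mean zero. Hence

$$\tilde{\mathcal N}[b\mathbf 1_{D_\varepsilon}]=\mathsf E[Y\mid\mathcal F_\varepsilon].\tag{9}$$

The $\mathcal F_\varepsilon$ increase and together generate $\mathcal F(S)$, because $\mathcal N(A)=\lim\mathcal N(A\cap D_\varepsilon)$ almost surely for each Borel set $A$. By Lévy's upward theorem, $\mathsf E[Y\mid\mathcal F_\varepsilon]\to Y$ almost surely. $\square$

For completeness, we recall the usual proof of the last step, which is the same for vectors as for scalars. Given $\eta>0$, choose $\varepsilon_0$ and an $\mathcal F_{\varepsilon_0}$-measurable simple variable $Y'$ such that $Z=\|Y-Y'\|$ has mean less than $\eta^2$. For $\varepsilon\le\varepsilon_0$,

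$$\|\mathsf E[Y\mid\mathcal F_\varepsilon]-Y\|\le\mathsf E[Z\mid\mathcal F_\varepsilon]+Z.$$

By the inequalities of Doob and Markov, the supremum of the right side over our countable set exceeds $2\eta$ with probability at most $2\eta$.

The main theorem now follows by checking (6).

**Theorem 1** (Theorem 2 of WCT). *Let $\nu$ be a Lévy measure, $h$ any compensator, and $\phi:\Omega\to\mathbb R$ a measurable function with*

$$\int_{|\beta|>1}(1\wedge|\beta\phi|)\,d\nu<\infty,\tag{10a}$$

$$\int_{|\beta|\le1}(|\beta\phi|\wedge|\beta\phi|^2)\,d\nu<\infty,\tag{10b}$$

$$\int(1\wedge\beta^2)\,|\phi|\,d\nu<\infty.\tag{10c}$$

*Let compact sets $K_\varepsilon$ increase to $\Omega$ as $\varepsilon\downarrow0$, and let $\mathcal L_\varepsilon[\phi]$ be the right side of (8) with $D=[-\varepsilon,\varepsilon]^c\times K_\varepsilon$. Then $\mathcal L[\phi]$ is well defined, and $\mathcal L_\varepsilon[\phi]\to\mathcal L[\phi]$ in probability as $\varepsilon\to0$. The convergence is almost sure along every sequence $\varepsilon_n\to0$.*

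*Proof.* By (3), we have the following bounds.

| | on $\lvert\beta\rvert\le1$ | on $\lvert\beta\rvert>1$ |
|---|---|---|
| $\lvert a\rvert\le$ | $c\,\beta^2\lvert\phi\rvert$; use (10c) | $c\,\lvert\beta\phi\rvert$; use (10a) |
| $\lvert b\rvert\le$ | $c\,\lvert\beta\phi\rvert$; use (10b) | $c\,\lvert\phi\rvert$; use (10c) |

Thus $\phi$ is admissible. The sets $D_\varepsilon=[-\varepsilon,\varepsilon]^c\times K_\varepsilon$ have finite measure by (2), so $\mathcal L_\varepsilon[\phi]=\mathcal L_{D_\varepsilon}[\phi]$. They increase to $\{\beta\ne0\}$. Lemma 1 gives almost sure convergence along every sequence, and hence convergence in probability. $\square$

For the standard compensator $h_0(\beta)=\beta\mathbf 1_{\{|\beta|\le1\}}$, the two entries that use (10c) vanish, so that condition can be dropped. This remark and the next corollary give Theorem 1 of WCT as well.

**Corollary 1.** *For admissible real $\phi$,*

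$$\mathsf Ee^{it\mathcal L[\phi]}=\exp\int\bigl(e^{it\beta\phi}-1-ith(\beta)\phi\bigr)\,d\nu.\tag{11}$$

*Proof.* If $\nu(D)<\infty$, then (8) is a shifted compound Poisson variable, so the formula holds for $\mathcal L_D$ with the integral taken over $D$. The integrand is bounded in modulus by $|e^{ita}-1|+|e^{itb}-1-itb|$, which is integrable by (6). Let $D\uparrow S$ along a sequence and apply Lemma 1. $\square$

## 4. Function spaces for LARK expansions

Now let $\omega=(\Lambda,\chi)$, where $\chi\in\mathbb R^d$ and $\Lambda$ is a symmetric positive definite matrix with determinant $|\Lambda|$ and largest eigenvalue $\rho(\Lambda)$. For a Borel function $g$, put

$$\phi_\omega(x)=\phi(x,\omega)=g(\Lambda(x-\chi)),\qquad w_p(\Lambda)=|\Lambda|^{-1/p}\bigl(1+\rho(\Lambda)^s\bigr).$$

For $s\ge0$, the Sobolev space $\mathbb W_2^s$ is the separable Hilbert space with squared norm $(2\pi)^{-d}\int(1+|\xi|^2)^s|\hat u(\xi)|^2\,d\xi$. For $s>0$ and $1\le p,q\le\infty$, the Besov space $\mathbb B^s_{pq}$ is the Banach space with norm

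$$\|u\|_p+\bigl\|t^{-s}M_u(t)\bigr\|_{L_q((0,\infty),\,dt/t)},\qquad M_u(t)=\sup_{|y|\le t}\|\Delta_y^mu\|_p.\tag{12}$$

Here $\Delta_y^m$ is the forward difference with step $y$ and integer order $m>s$. This norm is equivalent to the one used by WCT, in which $|y|^{-s}\|\Delta_y^mu\|_p$ is measured in $L_q(\{|y|\le1\},dy/|y|^d)$ [Triebel (1983), Section 2.5.12].

**Lemma 2.** *In $\mathbb B^s_{pq}$, and in $\mathbb W^s_2$ with $p=2$, we have $\|\phi_\omega\|\le w_p(\Lambda)\|g\|$.*

*Proof.* A change of variables gives

$$\|\phi_\omega\|_p=|\Lambda|^{-1/p}\|g\|_p,\qquad M_{\phi_\omega}(t)\le|\Lambda|^{-1/p}M_g(\rho(\Lambda)t).$$

The Besov bound follows because $dt/t$ is scale invariant. For the Sobolev bound, use $|\hat\phi_\omega(\Lambda\eta)|=|\Lambda|^{-1}|\hat g(\eta)|$, substitute $\xi=\Lambda\eta$, and note that $1+|\Lambda\eta|^2\le(1\vee\rho(\Lambda))^2(1+|\eta|^2)$. $\square$

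### 4.1. Uncompensated expansions in Besov spaces

**Theorem 2.** *Let $g\in\mathbb B^s_{pq}$. At each $x$ with $\int(1\wedge|\beta\phi_\omega(x)|)\,d\nu<\infty$, the series (1) converges absolutely almost surely. If*

$$\int\bigl(1\wedge|\beta|\,w_p(\Lambda)\bigr)\,d\nu<\infty,\tag{13}$$

*then almost surely it converges absolutely in $\mathbb B^s_{pq}$, and $f\in\mathbb B^s_{pq}$.*

*Proof.* The first claim is (5). Under (13), Lemma 2 and (5) give $\sum_j\|\beta_j\phi_{\omega_j}\|<\infty$ almost surely. The series therefore converges in $\mathbb B^s_{pq}$. It also converges absolutely in $L_p$, so its sum agrees almost everywhere with the pointwise sum. $\square$

Suppose that $\nu=\tilde\nu(d\beta\,d\Lambda)\,d\chi$, with $\chi$ restricted to a set of finite volume. Then (13) follows from

$$\int\bigl(1\wedge|\beta||\Lambda|^{-1/p}\bigr)\,d\tilde\nu<\infty,\qquad\int\bigl(1\wedge|\beta||\Lambda|^{-1/p}\rho(\Lambda)^s\bigr)\,d\tilde\nu<\infty.\tag{14}$$

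This is Theorem 3 of WCT with two corrections. They allow $\chi$ to range over all of $\mathbb R^d$, although their Corollary 3 and their examples use a bounded set. They also write $|\Lambda|^s$ in place of $\rho(\Lambda)^s$, which is the same when $d=1$. Appendices A.1 and A.2 show that neither correction can be omitted.

### 4.2. Stochastic wavelet expansions

The same reasoning gives Theorem 4 of WCT. There $g\in\mathbb B^s_{pq}(\mathbb T)$ has period one, and $\phi_\omega(x)=\lambda^{1/2}g(\lambda(x-\chi))$. The pairs $(\lambda,\chi)\in[1,\infty)\times[0,1)$ have intensity $\lambda^{-\zeta}\,d\lambda\,d\chi$, and $\beta$ is conditionally normal with mean zero and variance $\lambda^{-\delta}$. As in their proof, $L_p$ norms are taken over $[0,1]$ and differences are taken on the line.

An interval of length $\lambda$ is covered by at most $2\lambda$ periods, so $\|\Delta_y^m\phi_\omega\|_p\le2\lambda^{1/2}\|\Delta^m_{\lambda y}g\|_p$ for all $m\ge0$. Rescaling $y$ bounds their Besov norm of $\phi_\omega$ by $C\lambda^{s+1/2}$. By Jensen's inequality in $\beta$,

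$$\int\bigl(1\wedge|\beta|\lambda^{s+1/2}\bigr)\,d\nu\le\int_1^\infty\bigl(1\wedge\lambda^{s+(1-\delta)/2}\bigr)\lambda^{-\zeta}\,d\lambda.$$

This is finite if $\zeta>1$ or $(\delta-1)/2>s+1-\zeta$. In either case the norms of the terms of (1) are almost surely summable by (5), so $f$ has finite norm.

For fixed $x$, apply Jensen's inequality in $(\beta,\chi)$ instead, using $\int_0^1|\phi_\omega(x)|\,d\chi\le2\lambda^{1/2}\|g\|_1$. This gives absolute convergence of (1) under the same condition with $s=0$.

### 4.3. Compensated expansions in $\mathbb W^s_2$

Put $f(x)=\mathcal L[\phi(x,\cdot)]$ and $f_\varepsilon(x)=\mathcal L_{\{|\beta|>\varepsilon\}}[\phi(x,\cdot)]$. Functions that agree almost everywhere are identified.

**Theorem 3.** *Let $g\in\mathbb W^s_2$ with $s\ge0$, and suppose that*

$$\int|\Lambda|^{-1}\bigl[1+\rho(\Lambda)^{2s}\bigr](1\wedge\beta^2)\,d\nu<\infty.\tag{15}$$

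*(a) Let $h$ be any compensator, and suppose that*

$$\int(1\wedge\beta^2)\,d\nu<\infty.\tag{16}$$

*Then almost surely $f$ and all the $f_\varepsilon$ lie in $\mathbb W^s_2$, and $\|f-f_\varepsilon\|\to0$ as $\varepsilon\to0$.*

*(b) Suppose instead that $h(\beta)=\beta$ on $[-1,1]$ and that $f(x)$ is defined for almost every $x$. Then $\|f-f_\varepsilon\|\to0$ almost surely through any fixed countable set. This restriction on $\varepsilon$ is unnecessary if $\nu\{\varepsilon<|\beta|\le1\}<\infty$ for all $\varepsilon>0$.*

*Proof.* Regard $\omega\mapsto\phi_\omega$ as a map into $\mathcal H=\mathbb W^s_2$. By (3),

$$\|b\|^2\le c^2(1\wedge\beta^2)\|\phi_\omega\|^2,\qquad1\wedge\|a\|\le(1\wedge\beta^2)(1+c\|\phi_\omega\|).$$

The first bound is integrable by Lemma 2 and (15). In case (a) so is the second, by (16) and $\|\phi_\omega\|\le1+\|\phi_\omega\|^2$. Lemma 1 then applies with $D_\varepsilon=\{|\beta|>\varepsilon\}$. In case (b), apply it to the restriction of $\nu$ to $\{|\beta|\le1\}$, where $a=0$. This restriction does not change $f-f_\varepsilon$ for $\varepsilon\le1$.

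The $\mathcal H$-valued integrals are versions of the pointwise ones. For $\mathcal N$, this follows from absolute convergence in $L_2(dx)$. For $\tilde{\mathcal N}$, the two constructions agree on simple functions, and both are isometries from $L_2(\nu\otimes dx)$ into $L_2(\mathsf P\otimes dx)$.

Finally, when the truncated sets have finite measure, as they do under (16), formula (8) is right-continuous in $\varepsilon$ as an element of $\mathcal H$. Convergence through the rationals is then convergence through all $\varepsilon$. $\square$

If $\nu\{\varepsilon<|\beta|\le1\}=\infty$, then $f_\varepsilon$ is specified only up to a null set that depends on $\varepsilon$. Some convention such as the one in (b) is then needed to give the limit a meaning.

Cases (a) and (b) are the two cases in the proof of Theorem 6 of WCT. Condition (16) is missing from their statement, but their proof for general $h$ uses that integral as a finite constant. It holds for the product measures of their Corollary 4. It also follows from (15) whenever $s\ge d/2$, since then $|\Lambda|\le\rho(\Lambda)^d\le1+\rho(\Lambda)^{2s}$. Appendix A.3 shows that it cannot be dropped from (a).

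## 5. Relation to other arguments

### 5.1. The original proofs

In Appendix A.2 of WCT, the truncation error is split into two uncompensated and four compensated integrals, according to the sizes of $\beta$ and $\beta\phi$. These are shown to vanish in $L_1$, in $L_2$ or almost surely, as the case may be. Existence of the field is taken from the Musielak–Orlicz theory of Rajput and Rosiński (1989). The Sobolev theorem receives a separate mean-square computation in the Fourier domain. Here Section 2 supplies existence, and (9) replaces both convergence arguments. Our Theorem 2 keeps their idea of summing the norms of the terms, and shortens only the computation of those norms.

### 5.2. Characteristic functions

The integrability criteria (6) and formula (11) are standard [Kallenberg (2002), Chapter 12; see also van Neerven and Riedle (2024), Theorem 2.3]. They lead to the shortest other route known to us. One establishes (11) for the infinite integral, applies it on $D_\varepsilon^c$, dominates the integrand, and invokes the continuity theorem.

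That route gives scalar convergence in probability. Almost sure convergence in norm takes a further step, such as the theorem of Itô and Nisio (1968). For example, van Neerven and Riedle (2024), in the proof of their Theorem 3.3, pass through weak convergence of laws on the Banach space. Lemma 1 reaches the stronger conclusion directly, without characteristic functions or tightness, and (11) becomes a consequence.

### 5.3. Martingales

The closest antecedent is the usual proof of the Lévy–Itô decomposition, in which the compensated small jumps form a square-integrable martingale. It is also classical that the partial sums of an $L_1$-convergent series of independent centered variables are conditional expectations of its sum [Doob (1953); for vectors, see Hoffmann-Jørgensen (1974)]. Identity (9) is that idea applied to a Poisson integral. Because it needs only a first moment, it handles the whole compensated term at once, for any compensator and any increasing family of truncations.

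## 6. Discussion

The truncations of a LARK model converge whenever its two defining integrals exist in the sense of (6). The shape of the truncation plays no part.

### 6.1. Extensions

WCT ask about compensated expansions in $\mathbb B^s_{pq}$ when $(p,q)\ne(2,2)$. Lemma 1 gives a partial answer, since its proof makes no use of an inner product.

Let $1<p,q<\infty$ and $r=\min(p,q,2)$. Through the norm used by WCT, $\mathbb B^s_{pq}$ embeds as a closed subspace of $L_p\oplus L_q(L_p)$, so it is separable and of type $r$. In a separable space of type $r$, one has $\mathsf E\|\tilde{\mathcal N}[b]\|^r\le C\int\|b\|^r\,d\nu$ for all $b\in L_r(\nu)$ [Brzeźniak and Zabczyk (2010), Theorem 3.3]. The two properties in Section 2.2 therefore hold on $L_r(\nu)$.

Suppose that $g\in\mathbb B^s_{pq}$, that (16) holds, and that $\int(1\wedge|\beta|)^rw_p(\Lambda)^r\,d\nu<\infty$. As in the proof of Theorem 3(a), we get $b\in L_r(\nu)$ and $\int(1\wedge\|a\|)\,d\nu<\infty$. Hence $f_\varepsilon$ converges almost surely in $\mathbb B^s_{pq}$, for every compensator. We make no claim that this condition is necessary.

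## Appendix: Counterexamples

### A.1. Locations on the whole space

Take $d=1$, $p<\infty$, and a smooth, compactly supported $g\ge0$ that is not identically zero. Let $\tilde\nu$ be the unit mass at $(\beta,\Lambda)=(1,1)$, and let $\chi$ range over $\mathbb R$. Every hypothesis of Theorem 3 of WCT holds. However, $f=\sum_jg(\cdot-\chi_j)$ has infinitely many nonnegative terms, so $\|f\|_p^p\ge\sum_j\|g\|_p^p=\infty$ almost surely.

### A.2. The determinant in place of the largest eigenvalue

Take $d=p=q=2$, $s=1$ and $g(x)=e^{-|x|^2/2}$, and restrict $\chi$ to the unit square. Let $\tilde\nu$ put unit mass at each of the points $(\pm2^{-k},\Lambda_k)$, $k\ge1$, where $\Lambda_k=\operatorname{diag}(4^k,4^{-k})$. Since $|\Lambda_k|=1$ and $\int|\beta|\,d\tilde\nu<\infty$, conditions (14) hold with $|\Lambda|^s$ in place of $\rho(\Lambda)^s$.

A term of level $k$ has $\mathbb W^1_2$ norm at least $2^k\|\partial_1g\|_2$. With probability $2e^{-2}$ there is exactly one such term, and reversing its sign preserves the conditional law of $f$. By the triangle inequality, one of the two signs gives $\|f\|\ge2^k\|\partial_1g\|_2$. That event thus has probability at least $e^{-2}$ for every $k$. Hence $f\notin\mathbb W^1_2=\mathbb B^1_{22}$ with probability at least $e^{-2}$.

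### A.3. Failure of (16)

Take $d=1$, $s=0$, $g=\mathbf 1_{[0,1)}$ and $h(\beta)=(\beta-\beta^2)\mathbf 1_{\{|\beta|\le1\}}$. Let $\nu$ put mass $8^k$ at $(\beta,\Lambda,\chi)=(2^{-k},4^k,k)$ for $k\ge1$. Then (2) holds, and the integral in (15) equals $2\sum_k2^{-k}<\infty$.

Let $N_k$ be the Poisson count at the $k$th atom. On $I_k=[k,k+4^{-k})$, we have $f=2^k+2^{-k}(N_k-8^k)$. The variables $4^{-k}(N_k-8^k)$ are centered, with summable variances $2^{-k}$, so

$$\|f\mathbf 1_{I_k}\|_2=\bigl|1+4^{-k}(N_k-8^k)\bigr|\to1\quad\text{a.s.}$$

Since $f_\varepsilon$ vanishes on $I_k$ for large $k$, it follows that $\|f-f_\varepsilon\|_2=\infty$ for every $\varepsilon>0$.

Nor can the conclusion $f\in\mathbb W^s_2$ be added to Theorem 3(b). With $h=h_0$ and unit masses at $(2^k,4^k,k)$, condition (15) holds, but $\|f\|_2^2=\sum_kN_k^2=\infty$ almost surely.
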